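# DEPENDENT SAMPLING CAN ACCELERATE THE HARMONIC MEAN ESTIMATOR ONLY BY MIXING SLOWLY

Claude

*Autonomous unpublished manuscript*

*Abstract:* When the inverse likelihood has a regularly varying posterior tail of index $1<\alpha<2$, the harmonic mean estimator built from independent posterior draws converges at rate $n^{-\epsilon}$, where $\epsilon=(\alpha-1)/\alpha$ is often tiny. We determine how far this rate can be improved by making the draws dependent. Rates are quoted up to slowly varying factors.

No stationary sampler whose strong mixing coefficients decay faster than $k^{-(\alpha-1)}$ improves the rate. In particular no geometrically ergodic chain does. The threshold is sharp: we construct Markov samplers that mix at this rate and for which the unmodified estimator obeys a $\sqrt n$ central limit theorem or, under a density condition, converges at rate $1/n$. For reversible chains mixing at rate $k^{-\gamma}$ with $0<\gamma<\alpha-1$, and nonatomic posteriors, the best rate is that of a stable law of index $2(\alpha-1)(1+\gamma)/(\alpha-1+\gamma)$.

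*Key words and phrases:* Alpha stable, harmonic mean, lower bounds, marginal likelihood, Markov chain Monte Carlo, reversibility, strong mixing.

## 1. Introduction

Let $\pi_0$ be a prior on a standard Borel space $\Theta$, let $f(x\mid\theta)>0$ be the likelihood, and let $\pi$ be the posterior. The *harmonic mean estimator* (HME) of Newton and Raftery (1994) estimates the marginal likelihood $f(x)$ by the harmonic mean $\hat f_n$ of the likelihoods at posterior draws $\theta_1,\dots,\theta_n$. With $Y(\theta)=f(x)/f(x\mid\theta)$ and $Y_j=Y(\theta_j)$, its error is given by

$$\frac{f(x)}{\hat f_n}-1=\frac{T_n}{n},\qquad T_n=\sum_{j=1}^n (Y_j-1). \tag{1.1}$$

Wolpert and Schmidler (2012) showed that in standard models $Y$ lies in the domain of attraction of a stable law with index $\alpha$ barely above one. The error is then of order $n^{-\epsilon}$ with $\epsilon=1-1/\alpha$. Their calculations are for independent draws. For Markov chains they cite sufficient conditions for a stable limit, and they leave open how far those conditions can be relaxed.

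This leaves a possible escape from their verdict, since the dependence between draws is ours to choose. In finite-variance problems, antithetic and non-reversible samplers can do much better than independent sampling. Even with infinite variance, a chain may obey a central limit theorem through cancellation of signs (Häggström and Rosenthal (2007)). We ask whether any posterior sampler rescues the HME, and at what price.

Earlier work does not settle this. Stable limit theorems for dependent sequences (Davis and Hsing (1995); Bartkiewicz et al. (2011)) show no gain for positive terms, but they assume joint regular variation and restrictions on the clustering of extremes. Hofstadler (2024) obtains the rate $n^{1/p-1}$ for $L^p$ integrands under a spectral gap, and Block and Shetty (2026) give matching bounds for normalizing constants. Optimality in both is for the worst case over a class of problems, which does not restrict a sampler tailored to one model. In the other direction, Wang and Wang (2015) construct a sequence with bounded centered partial sums for any integrable marginal law, but it is a mixture of circle rotations and does not mix. Closest to our reversible bound is Brown, Rosenthal and Zhou (2026), who show that a $\sqrt n$ limit for an ergodic reversible chain forces the sum of two adjacent terms to be square-integrable. This excludes the rate $n^{-1/2}$ for the HME under such chains, and leaves every slower rate open.

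We give lower bounds for each fixed model with a regularly varying tail, and samplers that attain them. Table 1 summarizes the result.

**Table 1.** Largest $e$ such that the HME can converge at rate $n^{-e}$, up to slowly varying factors, when the mixing coefficients are $O(k^{-\gamma})$. Attaining the entry $1$ requires a density condition on $Y$, and attaining the entry below it requires a nonatomic posterior.

| | $0<\gamma<\alpha-1$ | $\gamma>\alpha-1$ |
|---|---|---|
| All stationary samplers | $1$ | $1-1/\alpha$ |
| Reversible Markov samplers | $\dfrac12-\dfrac{\gamma(2-\alpha)}{2(\alpha-1)(1+\gamma)}$ | $1-1/\alpha$ |

Section 2 fixes notation and states the theorems. Section 3 proves the lower bounds, Section 4 constructs the samplers, and Section 5 considers the practical consequences.

## 2. Stable Laws and Mixing Rates

Throughout we assume that

$$\pi(Y>y)\ \text{ is regularly varying with index } -\alpha,\qquad 1<\alpha<2. \tag{2.1}$$

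Wolpert and Schmidler (2012, Sec. 3.3–3.4) verify this for normal means and linear models with diffuse conjugate priors. Choose $b_n$ nondecreasing with $n\pi(Y>b_n)\to1$. For independent draws $T_n/b_n\Rightarrow Z_0$, a fully skewed $\alpha$-stable variable with mean zero and $\mathsf P(Z_0>u)\sim u^{-\alpha}$.

Since $Y=d\pi_0/d\pi$, we have $\mathrm EY=1$, and

$$G(y)\stackrel{\rm def}{=}\pi_0(Y>y)=\mathrm E[Y;Y>y]\sim\frac{\alpha}{\alpha-1}\,y\,\pi(Y>y). \tag{2.2}$$

Thus $G(y)$ is the prior mass of the region where the likelihood is below $f(x)/y$, and it is regularly varying with index $1-\alpha$. We use Karamata's theorem and Potter's bounds freely (Bingham, Goldie and Teugels (1987, Sec. 1.5)).

### 2.1. Samplers

A *sampler* is a strictly stationary sequence $(X_j)_{j\in\mathbb Z}$ with a map $\theta(\cdot)$ such that $\theta_j=\theta(X_j)$ has law $\pi$. Auxiliary variables are therefore allowed. The strong mixing coefficient at lag $s>0$ is

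$$m(s)=\sup\big\{|\mathsf P(A\cap B)-\mathsf P(A)\mathsf P(B)|:\ A\in\sigma(X_j:j\le0),\ B\in\sigma(X_j:j\ge s)\big\}.$$

For a Markov chain with kernel $K$ and invariant law $\Pi$, we have $m(k)\le\int\|K^k(\xi,\cdot)-\Pi\|\,\Pi(d\xi)$. Geometric ergodicity makes this decay exponentially (Nummelin and Tuominen (1982)).

A Harris ergodic chain with any starting point can be coupled to agree eventually with its stationary version. For such chains the starting point has no effect on the rates or limit laws below.

### 2.2. Results

**Theorem 1.** (a) *There are an absolute constant $c>0$ and a constant $\kappa>0$ depending only on $\alpha$ such that every sampler with $\limsup_k m(k)/G(k)\le\kappa$ satisfies*

$$\mathsf P(|T_n|>c\,b_n)>1/3\quad\text{for all large } n.$$

(b) *If $m(k)=o(G(k))$ and $T_n/b_n\Rightarrow Z$, then $Z$ has the law of $\sigma Z_0$ for some $\sigma\ge1$.*

Part (a) assumes neither a limit law nor the Markov property. Part (b) says that when a limit exists at the independent rate, even its scale cannot be improved.

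**Theorem 2.** (a) *There is a Harris ergodic Markov sampler with $m(k)=O(G(k))$ and $T_n/\sqrt n\Rightarrow\mathsf{No}(0,1)$. If an upper bound on the likelihood is known, it can be run from prior draws and likelihood evaluations, without knowledge of $f(x)$.*

(b) *Suppose the law of $Y$ dominates a positive multiple of Lebesgue measure on a neighborhood of $1$. Then there is a Harris ergodic Markov sampler with $m(k)=O(G(k))$ for which $(T_n)$ is tight.*

The condition in (b) holds in the normal examples. The resulting rate $1/n$ is the best possible, because $T_n-T_{n-1}=Y_n-1$ does not tend to zero.

For $0<\gamma<\alpha-1$, put $\ell_n=n^{1/(1+\gamma)}$, choose $M_n$ with $G(M_n)\sim\ell_n/n$, and set

$$B_n=\sqrt{\ell_nM_n},\qquad \alpha_\gamma=\frac{2(\alpha-1)(1+\gamma)}{\alpha-1+\gamma}\in(\alpha,2). \tag{2.3}$$

Then $M_n=o(\ell_n)$, and $B_n$ is regularly varying with index $1/\alpha_\gamma$.

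**Theorem 3.** *Let $0<\gamma<\alpha-1$.*

(a) *For every reversible Markov sampler with $m(k)=O(k^{-\gamma})$ there is $c>0$ such that $\mathsf P(|T_n|>cB_n)>1/3$ for all large $n$. If $m(k)=O(G(k))$, the same holds with $b_n$ in place of $B_n$.*

(b) *If $\pi$ is nonatomic, there is a reversible Harris ergodic sampler with $m(k)=O(k^{-\gamma})$ for which $T_n/B_n$ converges to a nondegenerate symmetric stable law of index $\alpha_\gamma$.*

## 3. Lower Bounds

A typical run of length $n$ misses the values of $Y$ far above $b_n$. To be accurate it must make up for them with other draws, and rare runs must then fall far below the mean in order to preserve the marginal law. Since $T_k$ falls by at most one per step, such a fall takes a long time, and rapid mixing makes it too unlikely. The next three lemmas make this precise.

### 3.1. From one sample size to all smaller ones

**Lemma 1.** *Suppose $m(k)\to0$ and $0<\eta<1$. There is $y_0$ such that, whenever $y\ge y_0$ and $\mathsf P(|T_n|>y)\le1/3$, we have for all $k\le\eta n/8$ and $|t|\le1/(2y)$*

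$$\mathrm E|e^{itT_k}-1|^2\le\eta\qquad\text{and}\qquad \mathsf P(|T_k|>4y)\le\eta .$$

**Proof.** Let $\varphi_k(t)=\mathrm Ee^{itT_k}$. Split $T_{j+k}$ into blocks of lengths $j$ and $k$, and delete the first $\min(g,k)$ terms of the second block. Since $\mathrm E|Y-1|\le2$, the covariance inequality for bounded complex variables gives

$$|\varphi_{j+k}(t)-\varphi_j(t)\varphi_k(t)|\le\inf_{g\ge1}\{16m(g)+4g|t|\}. \tag{3.1}$$

The right side tends to zero with $t$. Choose $y_0$ so that it is at most $\omega=\eta/1200$ for $|t|\le1/(2y_0)$.

For $|t|\le1/(2y)$ we have $\operatorname{Re}\varphi_n(t)\ge\frac23\cos\frac12-\frac13>\frac14$. By (3.1), $|\varphi_k|\ge|\varphi_k\varphi_{n-k}|\ge1/5$ for all $k\le n$. So $\varphi_k$ has a continuous logarithm $\psi_k$ on this interval with $\psi_k(0)=0$, and $|\psi_n|\le\log4+\pi/2<3$. For $j+k\le n$ the ratio $\varphi_{j+k}/(\varphi_j\varphi_k)$ stays within $25\omega$ of $1$. By continuity, $|\psi_{j+k}-\psi_j-\psi_k|\le50\omega$.

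The numbers $c_k=\psi_k-(k/n)\psi_n$ satisfy the same inequality, and $c_n=0$. Let $c^*=\max_{k\le n}|c_k|$. For $k\le n/2$, comparison with $c_{2k}$ gives $|c_k|\le c^*/2+25\omega$. For $k>n/2$ we have $|c_k|\le|c_{n-k}|+50\omega$. Hence $c^*\le150\omega$, and for $k\le\eta n/8$,

$$|1-\varphi_k|\le|\psi_k|\le 3k/n+150\omega\le\eta/2 .$$

This gives the first claim. The second follows from $\mathsf P(|T_k|>2/u)\le u^{-1}\int_{-u}^u(1-\operatorname{Re}\varphi_k)\,dt$ with $u=1/(2y)$. ∎

### 3.2. Long falls are rare

Put $\bar m(s)=m(s)+\int_s^\infty m(u)\,du/u$. Fix $N\ge1$ and $0<M\le\infty$, and define

$$\zeta_j=1-Y_j\mathbf 1\{Y_j\le M\},\qquad D^M=\max_{0\le a\le b\le N}\ \sum_{a<j\le b}\zeta_j,\qquad L^M=\sum_{j=1}^NY_j\mathbf 1\{Y_j>M\}.$$

Thus $D^\infty$ is the largest fall of $T_0,\dots,T_N$. Note that

$$\zeta_j\le1,\qquad \mathrm E\zeta_j=G(M),\qquad L^M-T_N\le D^M\le D^\infty+L^M. \tag{3.2}$$

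The next lemma adapts the inequality of Hoffmann-Jørgensen (1974).

**Lemma 2.** *Let $p(s)=\mathsf P(D^M>s)$ and $I(s)=\mathrm E(D^M-s)_+$. For $s\ge1$,*

$$p(6s)\le p(s)^2+\frac{N m(s)}{s},\qquad I(6s)\le6p(s)I(s)+6N\bar m(s). \tag{3.3}$$

*If also $p(s)\le1/12$, then $\mathrm ED^M\le2s+12N\bar m(s)$.*

**Proof.** Let $\ell=\lceil s\rceil\le2s$, and let $\tau$ be the first time at which some interval with $\zeta$-sum above $s$ ends. Suppose some interval has sum above $6s$, and $(i-1)\ell<\tau\le i\ell$. The part of this interval before $\tau$ has sum at most $s$, and its part in $[\tau,(i+1)\ell]$ has sum at most $2\ell$. So some subinterval of $((i+1)\ell,N]$ has sum above $s$.

This last event has probability at most $p(s)$ and is empty unless $i<N/\ell$. It is separated by a lag of at least $\ell$ from the event $\{(i-1)\ell<\tau\le i\ell\}$. Summing over $i$ gives the first inequality, and integrating it over $[s,\infty)$ gives the second.

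If $p(s)\le1/12$, then

$$I(s)\le 5s/12+I(6s)\le5s/12+I(s)/2+6N\bar m(s).$$

Since $I(s)\le N$ is finite and $\mathrm ED^M\le s+I(s)$, the last claim follows. ∎

**Lemma 3.** *Suppose $z\ge1$, $N\bar m(z)\le z/200$, and $\mathsf P(|T_k|>z)\le1/200$ for all $k\le N$. Then*

(i) $\mathsf P(D^\infty>13z)\le1/24$;

(ii) *if $NG(M)\ge30z$, then $\mathsf P(L^M>z)>1/24$.*

**Proof.** (i) We follow Ottaviani's argument. Let $\ell=\lceil z\rceil$ and $k_i=\min(i\ell,N)$. Let $A_i$ be the event that $i$ is the first index with $T_{k_i}>2z+\ell$. The increments of $T$ exceed $-1$, so $\max_{k\le N}T_k>6z$ implies that some $A_i$ occurs.

Let $A_i'=\{T_N-T_{k_{i+1}}\ge-z\}$. This event has probability at least $199/200$, and it is certain unless $i<N/\ell$. On $A_i\cap A_i'$ we have $T_N>z$. Therefore

$$\frac1{200}\ge\frac{199}{200}\sum_i\mathsf P(A_i)-\frac{N m(\ell)}{\ell},$$

and so $\mathsf P(\max_kT_k>6z)\le2/199$. Time reversal preserves $m$, so the same bound holds for $\max_k(T_N-T_k)$. Now use $T_a-T_b=T_a+(T_N-T_b)-T_N$ and $4/199+1/200<1/24$.

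(ii) If $\mathsf P(L^M>z)\le1/24$, then $\mathsf P(D^M>14z)\le1/12$ by (i) and (3.2). Lemma 2 then gives $NG(M)\le\mathrm ED^M\le28z+12z/200<30z$. ∎

### 3.3. Proof of Theorem 1

(a) Take $c=10^{-5}$, $z=4cb_n$ and $N=\lfloor n/1600\rfloor$. Suppose $\mathsf P(|T_n|>cb_n)\le1/3$ for arbitrarily large $n$. For those $n$, Lemma 1 with $\eta=1/200$ gives $\mathsf P(|T_k|>z)\le1/200$ for all $k\le N$.

By Karamata's theorem, $\bar m(z)\le(\kappa+o(1))\,G(z)\,\alpha/(\alpha-1)$. By (2.2), $NG(z)/z$ tends to a constant depending only on $\alpha$. So Lemma 3 applies if $\kappa$ is small enough. Also by (2.2), $NG(b_n)\ge b_n/800\ge30z$ for large $n$. Hence $\mathsf P(L^{b_n}>0)>1/24$. This contradicts $\mathsf P(L^{b_n}>0)\le N\pi(Y>b_n)\to1/1600$.

(b) Let $\chi$ be the characteristic function of $Z$. By (3.1) and $b_{rn}/b_n\to r^{1/\alpha}$, we have $\chi(r^{1/\alpha}t)=\chi(t)^r$ for all integers $r\ge1$. So $Z$ is zero or strictly $\alpha$-stable, and $\mathrm EZ=0$.

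By tightness there is $A$ such that Lemma 3 applies for large $n$ with $N=n$ and $z=Ab_n$. Moreover $n\bar m(z)=o(b_n)$. Let $M=ab_n$, where either $a=\infty$ or $a^{-\alpha}<1/24$. Since $D^M=D^\infty$ unless some $Y_j$ exceeds $M$, we have $p(13z)\le1/12$ for large $n$.

Write $p_i$ and $I_i$ for the upper limits, as $n\to\infty$, of $p(s)$ and $I(s)/b_n$ at $s=13\cdot6^iz$. Lemma 2 gives

$$p_0\le1/12,\qquad I_0\le26A,\qquad p_{i+1}\le p_i^2,\qquad I_{i+1}\le6p_iI_i.$$

So $I_i$ decays doubly exponentially. Hence, for large $u$,

$$\limsup_n \mathrm E(D^M/b_n-u)_+\le\rho(u), \tag{3.4}$$

where $\rho$ does not depend on $a$ and decays faster than any power.

Since $-T_n\le D^\infty$, (3.4) has two consequences. First, the left tail of $Z$ is lighter than any power, so $Z$ has the law of $\sigma Z_0$ for some $\sigma\ge0$. Second, the negative parts of $T_n/b_n$ are uniformly integrable. Together with $\mathrm ET_n=\mathrm EZ=0$, this gives $\mathrm E(T_n/b_n-u)_+\to\mathrm E(Z-u)_+$ for each $u$.

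For finite $a$, (3.2) yields

$$\sum_{j\le n}(Y_j-M)_+\le(L^M-M)_+\le\big(T_n-(a-\sqrt a)b_n\big)_++\big(D^M-\sqrt a\,b_n\big)_+ .$$

Take expectations, divide by $b_n$, and let $n\to\infty$ to obtain

$$\frac{a^{1-\alpha}}{\alpha-1}\le\mathrm E\big(\sigma Z_0-a+\sqrt a\big)_++\rho(\sqrt a).$$

As $a\to\infty$ the right side is $(\sigma^\alpha+o(1))\,a^{1-\alpha}/(\alpha-1)$. Thus $\sigma\ge1$. ∎

### 3.4. Reversible samplers

Under reversibility, small partial sums force a small sum of squares. The next lemma is a finite-sample form of this principle that needs no moments. Its two devices, averaged conditional characteristic functions and the pairing of a step with its reverse, are used at the scale $\sqrt n$ by Brown, Rosenthal and Zhou (2026).

**Lemma 4.** *For a reversible Markov sampler, suppose $\mathrm E|e^{itT_k}-1|^2\le\eta\le1$ for all $k\le N$ and $0\le t\le t_0$. With $w_j=Y_{j-1}+Y_j-2$,*

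$$\mathsf P\Big(\sum_{j=1}^Nw_j^2\ge t_0^{-2}\Big)\le2000\sqrt\eta .$$

**Proof.** Fix $t\in[0,t_0]$, write $\Delta=\sqrt\eta$, and let $\|\cdot\|$ denote the $L^2$ norm. Define functions of the state by

$$u=e^{it(Y-1)},\qquad h_k(\xi)=\mathrm E[e^{itT_k}\mid X_0=\xi],\qquad H=\frac1N\sum_{k=0}^{N-1}h_k .$$

Then $|H|\le1$, $\|h_k-1\|\le\Delta$ for $k\le N$, and $K(uH)=H+(h_N-1)/N$. The residuals $R_j=u(X_j)H(X_j)-H(X_{j-1})$ therefore satisfy

$$\mathrm E[R_j\mid X_0,\dots,X_{j-1}]=\frac{h_N(X_{j-1})-1}{N},\qquad \mathrm E|R_j|^2=\frac2N\operatorname{Re}\mathrm E\big[(1-h_N)\bar H\big]\le\frac{2\Delta}N .$$

By reversibility, $R_j'=u(X_{j-1})H(X_{j-1})-H(X_j)$ has the same law as $R_j$. Since $R_j+u(X_j)R_j'=(e^{itw_j}-1)H(X_{j-1})$, we obtain

$$\mathrm E\sum_{j=1}^N|H(X_{j-1})|^2\,|e^{itw_j}-1|^2\le8\Delta. \tag{3.5}$$

We next remove the weights. The process $\Phi_k=e^{itT_k}H(X_k)$ has increments $e^{itT_{k-1}}R_k$. Separating their conditional means and applying Doob's inequality gives

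$$\Big\|\max_{k\le N}|\Phi_k-1|\Big\|\le\Delta+\Delta+2\sqrt{2\Delta}\le5\sqrt\Delta .$$

So $|H(X_k)|\ge1/2$ for all $k\le N$, except with probability at most $100\Delta$. With $Q(t)=\sum_j|e^{itw_j}-1|^2$, (3.5) now gives $\mathrm E\min(1,Q(t))\le132\Delta$.

Finally, if $\sum_jw_j^2\ge t_0^{-2}$, the average of $\min(1,Q(t))$ over $[0,t_0]$ is at least $1/13$. Indeed, if some $|w_j|t_0\ge1$, then $\min(1,Q(t))\ge(1-\cos tw_j)/2$, whose average is at least $(1-\sin1)/2>1/13$. Otherwise $Q(t)\ge0.9\,t^2/t_0^2$ throughout. The probability in question is thus at most $13\cdot132\Delta$. ∎

**Proof of Theorem 3(a).** Let $\eta=10^{-10}$ and $N=\lfloor\eta n/8\rfloor$. Put $z=A\ell_n$, $M=aM_n$ and $y=cB_n$. Choose the constants in turn so that, for large $n$:

- $N\bar m(z)\le z/200$, which holds for large $A$ because $\bar m(z)=O(z^{-\gamma})$;
- $NG(M)\ge30z$, which holds for small $a$ because $NG(M)\sim(\eta/8)a^{1-\alpha}\ell_n$;
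- $4y\le z$ and $16y^2\le Mz$, which hold for small $c$.

Suppose $\mathsf P(|T_n|>y)\le1/3$ for a large $n$. By Lemmas 1 and 3, $L^M>z$ with probability above $1/24$. For large $n$ we have $M\ge4$, so $Y_j>M$ implies $w_j\ge Y_j/2$. On the event $\{L^M>z\}$, therefore,

$$\sum_{j\le N}w_j^2\ge\tfrac14ML^M>\tfrac14Mz\ge4y^2 .$$

But Lemmas 1 and 4, with $t_0=1/(2y)$, bound the probability of this by $0.02<1/24$, a contradiction. When $m(k)=O(G(k))$, the same choices are possible with $\ell_n$, $M_n$ and $B_n$ all replaced by $b_n$. ∎

## 4. Exploiting Slow Mixing

### 4.1. Mixing rates from regeneration

Suppose a kernel satisfies $K(\xi,\cdot)\ge\delta(\xi)\nu(\cdot)$, where $\nu$ is a probability measure and $\int\delta\,d\nu>0$. Realize the chain so that from $\xi$, with probability $\delta(\xi)$, it *regenerates* by drawing its next state from $\nu$. Let $\Lambda\ge1$ be the first regeneration time. The following estimate is classical in substance (Erdős, Feller and Pollard (1949); Rogozin (1973)). We include a proof because we need the exact order.

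**Lemma 5.** *Suppose $\Lambda$ is almost surely finite from every state, and $q_k=\mathsf P_\nu(\Lambda>k)=O(r(k)/k)$, where $r$ is regularly varying with index in $(-1,0)$. Then the chain is Harris ergodic and $\int\|K^k(\xi,\cdot)-\Pi\|\,\Pi(d\xi)=O(r(k))$.*

**Proof.** Put $K_0=K-\delta\otimes\nu$ and $\lambda=\sum_{k\ge0}q_k$, and let $(u_k)$ be the renewal sequence of $\Lambda$ under $\nu$. The measure $\nu K_0^j$ has mass $q_j$. The invariant law is $\Pi=\lambda^{-1}\sum_j\nu K_0^j$, and $\nu K^k=\sum_{j\le k}u_{k-j}\,\nu K_0^j$.

Since $\mathsf P_\nu(\Lambda=1)>0$, the series $q(z)=\sum q_kz^k$ has no zero in the closed unit disc. By Wiener's lemma, $1/q(z)=\sum d_kz^k$ with $\sum|d_k|<\infty$. Moreover $u_k=\sum_{j\le k}d_j$ and $\sum_jd_j=1/\lambda$. The identity $(1/q)'=-q'/q^2$ gives

$$\sum_{j\le k}j|d_j|\le\Big(\sum_j|d_j|\Big)^2\sum_{j\le k}jq_j=O(k\,r(k)).$$

Summing over dyadic blocks yields $|u_k-1/\lambda|\le\sum_{j>k}|d_j|=O(r(k))$. Hence

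$$\|\nu K^k-\Pi\|\le\sum_{j\le k/2}|u_{k-j}-1/\lambda|\,q_j+\sum_{j>k/2}q_j=O(r(k)).$$

Both claims follow by conditioning on $\Lambda$, since $\mathsf P_\Pi(\Lambda>k)=\lambda^{-1}\sum_{j\ge k}q_j=O(r(k))$. ∎

### 4.2. Example 1: the better of two draws

This example proves Theorem 2. Choosing between draws to reduce a running discrepancy is the idea behind online thinning (Dwivedi et al. (2019)). The auxiliary chain below is an oscillating random walk (Kemperman (1974)).

At step $j$, draw two independent posterior samples and label them $\theta_j^-,\theta_j^+$ so that their $Y$-values satisfy $Y_j^-\le Y_j^+$. Independently, let $V_j$ be standard exponential for part (a), and let $V_j=1$ for part (b). Given the current *balance* $g_{j-1}\in\mathbb R$, set

$$\theta_j=\begin{cases}\theta_j^-&\text{if } g_{j-1}>0,\\ \theta_j^+&\text{if } g_{j-1}\le0,\end{cases}\qquad\qquad g_j=g_{j-1}+Y_j-V_j. \tag{4.1}$$

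The balance drifts toward zero at speed $d=\mathrm EY^+-1=1-\mathrm EY^->0$.

*Minorization.* For some $h>0$, the laws of $Y^\pm-V$ both dominate a positive multiple of Lebesgue measure on $(-2h,2h)$. In (a) this comes from the density of $V$. In (b) it comes from the density condition, since $\pi(Y>1+2h)$ and $\pi(Y<1-2h)$ are positive for small $h$. So the chain $(g_j)$ has a minorization with $\nu$ uniform on $(-h,h)$ and $\delta$ a positive constant on that interval.

*Return times.* Let $W_j=Y_j^++V_j$, so that $\mathsf P(W>y)=O(\pi(Y>y))$. Put $\Delta_j=|g_j|-|g_{j-1}|$, and note that $|\Delta_j|\le W_j$. Choose $R>h$ with $\mathrm E(W-R)_+\le d/4$, and let $C=[-R,R]$. When $g_{j-1}\notin C$, the conditional mean of $\Delta_j$ is at most $-d+2\mathrm E(W-R)_+\le-d/2$. By Foster's criterion, $\tau=\min\{j\ge1:g_j\in C\}$ is finite from every state, and $\sup_{g\in C}\mathrm E_g\tau<\infty$.

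Start from $g\in C$ and let $k$ be large. The truncated increment $\Delta_j\mathbf 1\{W_j\le k\}$ has conditional mean at most $-d/4$ when $2\le j\le\tau$. Let $S_k$ be the sum over $j\le\min(k,\tau)$ of these increments, each centered at its conditional mean. If $\tau>k$ and $W_1,\dots,W_k\le k$, then

$$0\le|g_k|\le R+\mathrm EW-(k-1)d/4+S_k,$$

so $S_k\ge kd/8$. A union bound and Chebyshev's inequality give, uniformly on $C$,

$$\mathsf P_g(\tau>k)\le\mathrm E_g\tau\,\Big\{\mathsf P(W>k)+\frac{64\,\mathrm E[W^2;W\le k]}{d^2k^2}\Big\}=O(\pi(Y>k)). \tag{4.2}$$

*Mixing.* From anywhere in $C$, boundedly many steps toward zero with lengths in $(h/2,h)$ lead into $(-h,h)$. So there are an integer $j_0$ and $p_0>0$ with $\mathsf P_g(\Lambda\le j_0)\ge p_0$ on $C$. Divide time into rounds, each consisting of $j_0$ successive returns to $C$. If $\Lambda>k$, then for some $i$ the $i$th round starts before $\Lambda$ and lasts longer than $k/(2i^2)$. Hence

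$$\mathsf P_\nu(\Lambda>k)\le\sum_{i\ge1}(1-p_0)^{i-1}j_0\sup_{g\in C}\mathsf P_g\Big(\tau>\frac{k}{2j_0i^2}\Big)=O(\pi(Y>k))=O(G(k)/k).$$

Here we used (4.2) and the bound $\pi(Y>k/a)\le\text{const}\cdot a^2\pi(Y>k)$ for $a,k\ge1$. So Lemma 5 applies to $(g_j)$ with $r=G$. The chain $X_j=(g_j,\theta_j)$ depends on its past only through $g_{j-1}$. It too is therefore Harris ergodic, with $m(k)=O(G(k))$.

*The marginal law.* In stationarity $(g_n-g_0)/n\to0$ in probability. By the ergodic theorem the integrable increments of $g$ have mean zero, that is, $d\,\mathsf P(g_0\le0)-d\,\mathsf P(g_0>0)=0$. Each branch of (4.1) is thus taken with probability $1/2$, independently of the current pair. So $\theta_j$ has law exactly $\pi$.

*The error.* Summing (4.1) gives

$$T_n=g_n-g_0+\sum_{j=1}^n(V_j-1).$$

Since $g_n-g_0$ is tight, $T_n/\sqrt n\Rightarrow\mathsf{No}(0,1)$ in case (a), and $(T_n)$ is tight in case (b).

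*Implementation of* (a). Suppose $f(x\mid\theta)\le\bar f$. Propose prior draws at the events of a Poisson process of rate $\bar f$, and accept each with probability $f(x\mid\theta)/\bar f$. The first accepted value is a posterior draw. Its waiting time is independent of it and exponential with rate $f(x)$.

Generate both draws at step $j$ in this way, let $E_j$ be the waiting time of the first, and take $V_j=f(x)E_j$. Rule (4.1) uses only the sign of $g_{j-1}/f(x)$. The increments of this rescaled balance are $1/f(x\mid\theta_j)-E_j$, which do not involve $f(x)$. ∎

### 4.3. Example 2: cells of equal prior and posterior mass

This example proves Theorem 3(b). On a set with equal prior and posterior mass, $Y$ has conditional mean one. We partition $\Theta$ into such sets, with $Y$ bounded on each, and let the chain stay in each long enough to average. Splitting a law into bounded pieces with a common mean is also the first step of Wang and Wang (2015).

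*The cells.* Let $H_0=\{Y\le1\}$ and $d=\mathrm E[1-Y\mid H_0]>0$. For $j\ge1$ let $H_j=\{j<Y\le j+1\}$ and $e_j=\mathrm E[Y-1;H_j]$, omitting indices with $\pi(H_j)=0$. Then $\sum_je_j=d\,\pi(H_0)$.

The range of a finite nonatomic $\mathbb R^2$-valued measure is convex (Lyapunov (1940)). Applying this repeatedly, we split $H_0$, up to a null set, into sets $H_j'$ with $\pi(H_j')=e_j/d$ and $\mathrm E[1-Y;H_j']=e_j$. Put $A_j=H_j\cup H_j'$ and discard the remaining null set. Then $\mathrm E[Y\mid A_j]=1$. As $j\to\infty$ we have $\pi(A_j)\sim j\pi(H_j)/d$, so

$$\sum_{i\ge j}\pi(A_i)\sim G(j)/d,\qquad v_j\stackrel{\rm def}{=}\mathsf{var}(Y\mid A_j)\sim dj. \tag{4.3}$$

*The chain.* Let $\mu_j=G(j)^{-1/\gamma}\ge1$. Let $\nu=\lambda\sum_j\pi(\cdot\cap A_j)/\mu_j$, with $\lambda$ chosen to give total mass one. For $\theta\in A_j$ set

$$K(\theta,\cdot)=\Big(1-\frac1{\mu_j}\Big)\pi(\cdot\mid A_j)+\frac1{\mu_j}\,\nu .$$

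Then

$$\pi\otimes K=\sum_j\Big(1-\frac1{\mu_j}\Big)\pi(A_j)\;\pi(\cdot\mid A_j)\otimes\pi(\cdot\mid A_j)+\frac1\lambda\,\nu\otimes\nu$$

is symmetric, so the chain is $\pi$-reversible.

The regenerations cut the path into iid tours. A tour picks a cell $J$ with $\mathsf P(J=j)=\lambda\pi(A_j)/\mu_j$ and a geometric length $\Lambda$ with mean $\mu_J$. It then consists of $\Lambda$ independent draws from $\pi(\cdot\mid A_J)$. In particular $\mathrm E\Lambda=\lambda$. By (4.3) and $G(j+1)\sim G(j)$, comparison with an integral gives, for some $c_1>0$,

$$\mathsf P(J\ge j)=\lambda\sum_{i\ge j}\pi(A_i)G(i)^{1/\gamma}\sim c_1G(j)^{1+1/\gamma}=c_1\mu_j^{-1-\gamma}. \tag{4.4}$$

Hence $\mathsf P(\mu_J>u)=O(u^{-1-\gamma})$, and $\mathsf P(\Lambda>k)\le\mathrm Ee^{-k/\mu_J}=O(k^{-1-\gamma})$. By Lemma 5 the chain is Harris ergodic with $m(k)=O(k^{-\gamma})$.

*The tour sums.* Let $U$ be the sum of $Y-1$ over a tour. Given $J=j$, it has mean zero and variance $s_j^2=\mu_jv_j\sim dj\,G(j)^{-1/\gamma}$. Its terms are bounded by $j$, and $j=o(s_j)$ because $\gamma<\alpha-1$. So one term divided by $s_j$ has characteristic function $\chi_j=1-(1+o(1))t^2/(2\mu_j)$. The conditional characteristic function of $U/s_j$ is then

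$$\frac{\chi_j}{1+(\mu_j-1)(1-\chi_j)}\longrightarrow\frac1{1+t^2/2}\qquad(j\to\infty),$$

that of a symmetric Laplace variable $Z_1$, which we take independent of $J$.

By (4.4), $\mathsf P(s_J>u)$ is regularly varying with index $-\alpha_\gamma$. Since $G(M_n)^{-1/\gamma}\sim\ell_n$ and $G(M_n)^{1+1/\gamma}\sim1/n$, the sequence $n\mathsf P(s_J>B_n)$ has a positive finite limit. We claim that

$$\mathsf P(\pm U>u)\sim\mathsf P(s_JZ_1>u)\sim\mathrm E\big[(Z_1)_+^{\alpha_\gamma}\big]\,\mathsf P(s_J>u). \tag{4.5}$$

The second relation is the lemma of Breiman (1965), which applies because $Z_1$ has all moments. For the first, fix $a>0$. On $\{s_J>au\}$, uniform convergence of the conditional distribution functions lets us replace $\pm U$ by $s_JZ_1$ at a cost $o(\mathsf P(s_J>u))$. The event $\{s_J\le au\}$ contributes to either probability at most

$$u^{-2}\,\mathrm E[s_J^2;s_J\le au]\sim\frac{\alpha_\gamma}{2-\alpha_\gamma}\,a^{2-\alpha_\gamma}\,\mathsf P(s_J>u).$$

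Letting $a\to0$ proves (4.5).

*The limit.* By (4.5) and $\mathrm EU=0$, the sum over $n$ tours divided by $B_n$ converges to a nondegenerate symmetric $\alpha_\gamma$-stable law. The sum $T_n$ consists of $(1+o(1))n/\lambda$ complete tours and at most two incomplete ones. The incomplete tours contribute a tight amount, by stationarity. By Ottaviani's maximal inequality, replacing the random number of complete tours by $\lfloor n/\lambda\rfloor$ changes the sum by $o(B_n)$ in probability. The theorem follows. ∎

## 5. Discussion

Under (2.1), the slow convergence found by Wolpert and Schmidler (2012) cannot be removed by any geometrically ergodic sampler. It can only be exchanged for slow mixing. In their normal example with $\alpha=1.1$, a sampler that beats the rate $n^{-1/11}$ must have mixing coefficients as large as $k^{-0.1}$ at infinitely many lags, up to slowly varying factors. Halving $k^{-0.1}$ takes a lag about a thousand times longer. For $\alpha=1.01$ the corresponding factor is $2^{100}$.

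Detailed balance raises the price. For $\alpha=1.1$, a reversible chain allowed to mix as slowly as $k^{-0.05}$ still cannot beat $n^{-2/7}$, while a non-reversible chain reaches $1/n$ at the threshold itself.

The two examples serve to show that the lower bounds are sharp, and we do not recommend them for use. Example 2 and the $1/n$ version of Example 1 require knowledge of $f(x)$. The implementable version of Example 1 only matches the accuracy obtained by averaging its own waiting times $E_j$.

The lower bounds use only that $Y$ is positive, has mean one, and satisfies (2.1). They therefore apply equally to any average of heavy-tailed importance ratios, such as the numerator or denominator of a poorly chosen bridge estimator. We have not treated the boundary case $\alpha=1$, which arises with Student $t$ priors.
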